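# A Kurtosis Threshold for Efficient Near-Minimax Prediction of Varying Exponential-Family Processes with Bounded Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction under the exact logarithmic loss. The offline competitor is a sequence of natural parameters, confined to a fixed polytope and charged an arbitrary positive definite quadratic penalty around a fixed interior baseline. We ask for which exponential families the minimax regret can be approached in polynomial time, with a vanishing error per degree of freedom. Under standard complexity assumptions, the answer is decided by the sign of the fourth cumulant.

Let $d$ be the effective dimension and $\eta$ the largest leverage of one round. If the fourth cumulant is nonpositive on the polytope and $\eta$ is small, a randomized algorithm computes the minimax regret within $O(\eta^{1/3}d)+\epsilon$ in time polynomial in the input size and $1/\epsilon$. For finite alphabets it also predicts with this excess regret. Otherwise there is a baseline at which an error $cd$ is NP-hard to achieve, however small $\eta$ is. For finite alphabets, the randomized gap exponential time hypothesis then excludes efficient predictors with excess regret $cd$.

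For Bernoulli processes, the condition says that all probabilities lie within $1/\sqrt{12}$ of $1/2$. For categorical processes with four or more symbols it always fails. If arbitrary linear constraints replace the penalty, approximating the minimax regret is NP-hard for every family except the Gaussian.

**Keywords:** online prediction, varying Bernoulli process, minimax regret, Jeffreys prior, computational complexity

## 1. Introduction

A predictor for a nonstationary source can be judged against the best parameter sequence in hindsight, with a penalty for roughness. Koolen et al. (2015) gave an efficient minimax strategy for this game under the squared loss. Konagayoshi and Watanabe (2019) treated binary data and an arbitrary positive definite penalty. To keep the game solvable, they replaced the logistic loss with the quadratic bound of Jaakkola and Jordan (2000), and they left the effect of this replacement open. Behind their work lies a general question: which likelihoods, other than the Gaussian, allow efficient minimax prediction against every quadratic penalty?

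The exact minimax strategy is the normalized maximum likelihood (Shtarkov, 1987), whose definition involves a sum over all data sequences. It can be computed quickly in some low-dimensional models (Barron et al., 2014). In fixed dimension, a Jeffreys integral gives its regret up to $o(1)$, and modified Jeffreys mixtures attain this value (Rissanen, 1996; Xie and Barron, 2000; Takeuchi and Barron, 2024). Drmota et al. (2026) obtain a penalized version of this formula for binary regression with random designs.

In high dimension, efficient methods come with coarser guarantees. Mixtures with Gaussian or uniform priors have good regret bounds (Kakade et al., 2006) and can be implemented by log-concave sampling (Foster et al., 2018; Di Gennaro et al., 2026). Miyaguchi and Yamanishi (2019) come within a factor of two of the minimax regret over $\ell_1$-balls. Qian et al. (2024) point out that sharp analyses of Shtarkov's sum are not known to yield polynomial-time predictors.

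We answer the question at the precision of Rissanen's formula, that is, up to $o(1)$ per degree of freedom. We fix an exponential family with efficiently computable log-partition function, a bounded range of parameters, and an interior baseline at which the penalty is centered. The penalty matrix is the input.

- If the fourth cumulant is nonpositive on the range, this precision is attainable in randomized polynomial time as the leverages tend to zero (Theorem 2).
- If it is positive at the baseline, attaining this precision is NP-hard for worst-case penalties, even with arbitrarily small leverages (Theorem 3).
- If general linear constraints replace the penalty, approximation is NP-hard for every non-Gaussian family (Theorem 4).

These statements concern the value of the game. For finite alphabets, the first two also hold for prediction itself, the second under the randomized gap exponential time hypothesis (Gap-ETH). We know of no earlier criterion of this kind. The classification of Bartlett et al. (2013) concerns a different property, independence of the horizon.

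The reason for the threshold is geometric. The fourth cumulant is the second derivative of the Fisher information. When it is nonpositive, the Jeffreys prior is log-concave for every penalty. When it is positive, the minimax regret rewards extreme parameters, and this reward can encode maximum cuts.

## 2. Settings

### 2.1. Definition

Let $\nu$ be a measure on $\mathbb R^k$ that is not concentrated on a hyperplane. We consider the densities
$$p(x|a)=\exp\{a\cdot x-\psi(a)\}$$
with respect to $\nu$, whose Fisher information is $W(a)=\nabla^2\psi(a)$. The Bernoulli case is $\psi(a)=\ln(1+e^a)$.

The *range* $A\subset\mathbb R^k$ is a full-dimensional bounded rational polytope in the interior of $\{\psi<\infty\}$. The *baseline* $b$ is a rational interior point of $A$. In all proofs we translate the parameter so that $b=0$.

For $X\sim p(\cdot|a)$, put $U=u\cdot(X-\mathbb EX)$ and $V=v\cdot(X-\mathbb EX)$. The fourth cumulant is
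$$\kappa_a(u,v)=\partial_u^2\partial_v^2\psi(a)=\mathbb E[U^2V^2]-\mathbb E[U^2]\,\mathbb E[V^2]-2(\mathbb E[UV])^2. \tag{1}$$
We call the family *platykurtic on $A$* if $\kappa_a(u,v)\le0$ for all $a\in A$ and all $u,v$. Equivalently, $W$ is concave on $A$ in the positive semidefinite order. If this fails, then by continuity it fails at some baseline.

### 2.2. Regret

An instance is a rational positive definite $kT\times kT$ matrix $\boldsymbol K$. For $\boldsymbol a=(a_1,\dots,a_T)$ and $\boldsymbol x=(x_1,\dots,x_T)$, define
$$p(\boldsymbol x|\boldsymbol a)=\prod_tp(x_t|a_t),\qquad P(\boldsymbol a)=\tfrac12\boldsymbol a^{\mathrm T}\boldsymbol K\boldsymbol a,\qquad \Phi(\boldsymbol x)=\max_{\boldsymbol a\in A^T}p(\boldsymbol x|\boldsymbol a)e^{-P(\boldsymbol a)}.$$
The unique maximizer $\hat{\boldsymbol a}(\boldsymbol x)$ is the offline prediction. An online predictor defines a joint density $q$, and its regret on $\boldsymbol x$ is $\ln(\Phi(\boldsymbol x)/q(\boldsymbol x))$. The minimax regret is
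$$R^*=\ln\int\Phi(\boldsymbol x)\,d\nu^T(\boldsymbol x) \tag{2}$$
(Shtarkov, 1987; Grünwald, 2007). For Bernoulli data, this is the game of Konagayoshi and Watanabe (2019) with the exact loss and a bounded competitor.

The *leverage* $h_t$ is the trace of the $t$th diagonal $k\times k$ block of $(\boldsymbol I+\boldsymbol K)^{-1}$. We put
$$d=\sum_th_t,\qquad \eta=\max_th_t .$$
Thus $d$ is the effective number of parameters, and small $\eta$ means that no single round has much influence on the fit.

### 2.3. Model of Computation

The family, $A$ and $b$ are fixed. Constants $C$ and $c$, and those hidden in $O(\cdot)$, depend only on them and may change from line to line. We assume that $\psi$ and its first two derivatives can be evaluated near $A$ in time polynomial in the number of bits.

When $\nu$ has finite support, we take its points and weights to be rational and call the alphabet $\mathcal X$. A predictor then outputs a dyadic probability vector in each round. A randomized predictor *has regret at most $B$* if, with probability at least $2/3$ over its random seed, its regret is at most $B$ on all sequences.

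We use two known results.

**Fact 1** (Dyer et al., 1991; Lovász and Vempala, 2006). *Let $F$ be an efficiently evaluable concave function on a full-dimensional bounded rational polytope of description length at most $L$, with $|F|\le2^L$. Then $\ln\int e^F$ can be computed within $\epsilon$, with failure probability $\alpha$, in time polynomial in $L$, $1/\epsilon$ and $\ln(1/\alpha)$.*

Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with linearly many clauses. It asserts that randomized algorithms need exponential time to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

Write OPT for the size of a maximum cut. The PCP theorem (Arora et al., 1998) and the linear-size gadget reductions of Papadimitriou and Yannakakis (1991) and Berman and Karpinski (1999) give the following.

**Fact 2.** *There are absolute constants $\Delta,\gamma>0$ with this property. Given an integer $m$ and a multigraph with $N$ vertices and degrees at most $\Delta$, it is NP-hard to distinguish $\mathrm{OPT}\ge m$ from $\mathrm{OPT}<m-\gamma N$. Under randomized Gap-ETH, there is $\theta>0$ such that no randomized algorithm does so in time $O(e^{\theta N})$.*

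## 3. Method

### 3.1. Derivation of the Prior

Choose $\rho>0$ with $[-\rho,\rho]^k\subset A$, and write
$$A_\delta=(1+\delta)A,\qquad Q=[-\rho\delta,\rho\delta]^{kT}.$$
Then $A^T+Q\subset A_\delta^T$. Throughout Sections 3.1–3.4 we assume
$$\eta^{1/3}\le\delta\le\delta_0,$$
where $\delta_0$ is a sufficiently small constant. On $A_{\delta_0}$, the matrix $W$ is bounded and Lipschitz, and $W\succeq w_0I$ for some $w_0\in(0,1]$.

Let $\boldsymbol W(\boldsymbol a)$ be block diagonal with blocks $W(a_t)$. Define
$$g(\boldsymbol a)=\tfrac12\ln\det(\boldsymbol K+\boldsymbol W(\boldsymbol a)),\qquad J(d\boldsymbol a)=(2\pi)^{-kT/2}e^{g(\boldsymbol a)-P(\boldsymbol a)}\,d\boldsymbol a,$$
and $J_{\boldsymbol x}(B)=\int_Bp(\boldsymbol x|\boldsymbol a)J(d\boldsymbol a)$. The measure $J$ is the Jeffreys prior of the penalized model. As in Takeuchi and Barron (2024), we will use it on a slightly enlarged range.

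We repeatedly use the inequality
$$(\boldsymbol K+\boldsymbol D)^{-1}\preceq\frac{2}{w_0}(\boldsymbol I+\boldsymbol K)^{-1}\quad\text{whenever }\boldsymbol D\succeq\frac{w_0}{2}\boldsymbol I. \tag{3}$$

**Lemma 1** *Let $\boldsymbol a,\boldsymbol a'\in A_\delta^T$.*

*(a) $|g(\boldsymbol a)-g(\boldsymbol a')|\le C\sum_th_t|a_t-a_t'|$.*

*(b) $|\frac12\ln\det(\boldsymbol K+\boldsymbol W(\boldsymbol a)+s\boldsymbol I)-g(\boldsymbol a)|\le C|s|d$ for $s\ge-w_0/2$.*

*(c) If $\boldsymbol\xi\sim\mathcal N(0,\boldsymbol\Sigma)$ and $\boldsymbol\Sigma\preceq C(\boldsymbol I+\boldsymbol K)^{-1}$, then $\Pr(\boldsymbol\xi\in Q)\ge e^{-O(\delta d)}$.*

**Proof** For (a) and (b), differentiate the log-determinant. By Eq. (3), the $t$th diagonal block of the inverse is positive semidefinite with trace at most $Ch_t$.

For (c), Markov's inequality for the eighth moment shows that a coordinate of $\xi_t$ leaves $[-\rho\delta,\rho\delta]$ with probability at most $Ch_t^4/\delta^8\le C\delta h_t\le1/2$. By Šidák's (1967) inequality, the probability that a centered Gaussian vector lies in a centered box is at least the product of the coordinate probabilities. ■

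### 3.2. Offline Prediction and its Approximation by a Mixture

Fix $\boldsymbol x$, let $\hat{\boldsymbol a}=\hat{\boldsymbol a}(\boldsymbol x)$, and put $\mathcal L(\boldsymbol a)=P(\boldsymbol a)-\ln p(\boldsymbol x|\boldsymbol a)$. The Hessian of $\mathcal L$ is $\boldsymbol K+\boldsymbol W(\boldsymbol a)$. The next two lemmas hold for every $\boldsymbol x$, including those for which $\hat{\boldsymbol a}$ lies on the boundary.

**Lemma 2** *It holds that $\Phi(\boldsymbol x)\le e^{C\delta d}J_{\boldsymbol x}(\hat{\boldsymbol a}+Q)$.*

**Proof** On $\hat{\boldsymbol a}+Q$, the Hessian is at most $\boldsymbol H=\boldsymbol K+\boldsymbol W(\hat{\boldsymbol a})+C\delta\boldsymbol I$. Hence, for $\boldsymbol\xi\in Q$,
$$\mathcal L(\hat{\boldsymbol a}+\boldsymbol\xi)\le\mathcal L(\hat{\boldsymbol a})+\nabla\mathcal L(\hat{\boldsymbol a})\cdot\boldsymbol\xi+\tfrac12\boldsymbol\xi^{\mathrm T}\boldsymbol H\boldsymbol\xi .$$
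Since $Q=-Q$ and $\cosh\ge1$, the linear term can be dropped when integrating $e^{-\mathcal L}$. Lemma 1(a) then gives
$$J_{\boldsymbol x}(\hat{\boldsymbol a}+Q)\ge\Phi(\boldsymbol x)\,e^{g(\hat{\boldsymbol a})-C\delta d}(\det\boldsymbol H)^{-1/2}\Pr\{\mathcal N(0,\boldsymbol H^{-1})\in Q\}.$$
Apply Lemma 1(b) and (c). ■

For the converse we bound the error of a Laplace approximation by a log-Sobolev inequality, an idea also used by Kasprzak et al. (2022). The form we need is due to Bakry and Émery (1985). If $\mu\propto e^{-F}$ with $F$ $\alpha$-strongly convex, then
$$\mathrm{KL}(\mu_0\|\mu)\le\frac1{2\alpha}\,\mathbb E_{\mu_0}\Big|\nabla\ln\frac{d\mu_0}{d\mu}\Big|^2. \tag{4}$$

**Lemma 3** *It holds that $J_{\boldsymbol x}(A^T)\le e^{C\delta d}\Phi(\boldsymbol x)$.*

**Proof** Let $\hat{\boldsymbol a}+\boldsymbol\xi\in A^T$. Optimality gives $\nabla\mathcal L(\hat{\boldsymbol a})\cdot\boldsymbol\xi\ge0$. Therefore
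$$\mathcal L(\hat{\boldsymbol a}+\boldsymbol\xi)-\mathcal L(\hat{\boldsymbol a})\ge P(\boldsymbol\xi)+\sum_tD_t(\xi_t),$$
where $D_t(\xi)=\psi(\hat a_t+\xi)-\psi(\hat a_t)-\nabla\psi(\hat a_t)\cdot\xi$.

Let $C_1$ be $2/\sqrt{w_0}$ times the Lipschitz constant of $W$, and take $\delta_0\le w_0/(4C_1+4)$. Put
$$B_t=W(\hat a_t)-(w_0/2+C_1\delta)I\succeq(w_0/4)I,\qquad\|\xi\|_t^2=\xi^{\mathrm T}B_t\xi .$$
The Hessian of $D_t(\xi)-w_0|\xi|^2/4$ is positive semidefinite on $A-\hat a_t$, and it is at least $B_t$ where $\|\xi\|_t\le\delta$. Integrating twice along a ray gives
$$D_t(\xi)\ge\frac{w_0}{4}|\xi|^2+\frac12\|\xi\|_t^2-\frac12(\|\xi\|_t-\delta)_+^2. \tag{5}$$
By Lemma 1(a) and $\sum_th_t^2\le\delta^3d$,
$$g(\hat{\boldsymbol a}+\boldsymbol\xi)-g(\hat{\boldsymbol a})\le\frac\delta2|\boldsymbol\xi|^2+C\delta d .$$

Now define
$$\boldsymbol H=\boldsymbol K+\boldsymbol W(\hat{\boldsymbol a})-(C_1+1)\delta\boldsymbol I,\qquad\mu_0=\mathcal N(0,\boldsymbol H^{-1}),\qquad\varphi(\boldsymbol\xi)=\frac12\sum_t(\|\xi_t\|_t-\delta)_+^2.$$
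We combine the preceding bounds, extend the integral to the whole space, and use Lemma 1(b). This yields
$$J_{\boldsymbol x}(A^T)\le\Phi(\boldsymbol x)\,e^{C\delta d}\,\mathbb E_{\mu_0}e^{\varphi}.$$

The last two terms of Eq. (5) form a convex increasing function of a norm, and so their sum is convex. Consequently $\frac12\boldsymbol\xi^{\mathrm T}\boldsymbol H\boldsymbol\xi-\varphi$ is $(w_0/4)$-strongly convex. Apply Eq. (4) to $\mu\propto e^\varphi\mu_0$. Since $|\nabla\varphi|^2\le C\varphi$, we get
$$\ln\mathbb E_{\mu_0}e^\varphi=\mathbb E_{\mu_0}\varphi+\mathrm{KL}(\mu_0\|\mu)\le C\,\mathbb E_{\mu_0}\varphi .$$
Finally, $(s-\delta)_+^2\le s^4/\delta^2$ and Eq. (3) give $\mathbb E_{\mu_0}\varphi\le C\sum_th_t^2/\delta^2\le C\delta d$. ■

### 3.3. Evaluation of Upper and Lower Bounds of Regret

Rescaling $A_\delta^T$ onto $A^T$ would cost a factor $e^{O(\delta T)}$, which is too large. We avoid this cost by adding noise in the strongly penalized directions.

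**Lemma 4** *It holds that $J(A_\delta^T)\le e^{C\delta d}J(A^T)$.*

**Proof** Put $s=1-2\delta$. Take independent vectors
$$\boldsymbol a\sim\mathcal N(0,\boldsymbol K^{-1}),\qquad\boldsymbol\xi\sim\mathcal N(0,(1-s^2)(\boldsymbol I+\boldsymbol K)^{-1}),$$
and let $\boldsymbol a'=s\boldsymbol a+\boldsymbol\xi$. Its covariance $\boldsymbol\Sigma$ satisfies
$$\boldsymbol\Sigma\preceq\boldsymbol K^{-1},\qquad\boldsymbol K\boldsymbol\Sigma=\boldsymbol I-(1-s^2)(\boldsymbol I+\boldsymbol K)^{-1}.$$
The density of $\boldsymbol a'$ is therefore at most $\det(\boldsymbol K\boldsymbol\Sigma)^{-1/2}\le e^{C\delta d}$ times that of $\boldsymbol a$.

Suppose that $\boldsymbol a\in A_\delta^T$ and $\boldsymbol\xi\in Q$. Then $\boldsymbol a'\in A^T$, because $s(1+\delta)+\delta\le1$. Lemma 1(a) also gives $g(\boldsymbol a)\le g(\boldsymbol a')+C\delta d$. Hence
$$\Pr(\boldsymbol\xi\in Q)\,\mathbb E[e^{g(\boldsymbol a)};\boldsymbol a\in A_\delta^T]\le e^{C\delta d}\,\mathbb E[e^{g(\boldsymbol a)};\boldsymbol a\in A^T].$$
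The two expectations equal $J(A_\delta^T)$ and $J(A^T)$ up to the same factor. Lemma 1(c) completes the proof. ■

We obtain a form of Rissanen's formula whose error is uniform in $\boldsymbol K$ and $T$.

**Theorem 1** *If $\eta^{1/3}\le\delta\le\delta_0$, then both $\ln J(A^T)$ and $\ln J(A_\delta^T)$ are within $C\delta d$ of $R^*$. Moreover, $R^*\ge cd$.*

**Proof** Integrating Lemmas 2 and 3 over $\boldsymbol x$ gives
$$\ln J(A^T)-C\delta d\le R^*\le\ln J(A_\delta^T)+C\delta d.$$
Lemma 4 closes the gap.

For the last claim, use $g\ge\frac12\ln\det(\boldsymbol K+w_0\boldsymbol I)$ and $P(\boldsymbol a)\le\frac12\boldsymbol a^{\mathrm T}(\boldsymbol K+\frac{w_0}2\boldsymbol I)\boldsymbol a$, and integrate over $Q\subset A^T$. By Lemma 1(c),
$$\ln J(A^T)\ge\frac12\ln\frac{\det(\boldsymbol K+w_0\boldsymbol I)}{\det(\boldsymbol K+\frac{w_0}2\boldsymbol I)}-C\delta d\ge\Big(\frac{w_0}4-C\delta\Big)d .$$
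■

### 3.4. Derivation of Online Prediction Method

Choose a rational $\delta\in[\eta^{1/3},2\eta^{1/3}]$. Let $\tilde J$ be the measure $J$ with $g$ replaced by
$$\tilde g(\boldsymbol a)=g(\boldsymbol a/(1+\delta)).$$
We predict with the Bayes mixture whose prior is proportional to $\tilde J$ on $A_\delta^T$.

**Theorem 2** *Suppose that the family is platykurtic on $A$. For every baseline there are constants $\eta_0,C>0$ such that the following tasks take randomized time polynomial in the input size and $1/\epsilon$, for all $\boldsymbol K$ with $\eta\le\eta_0$:*

*(i) computing $R^*$ within $C\eta^{1/3}d+\epsilon$;*

*(ii) for a finite alphabet, predicting with regret at most $R^*+C\eta^{1/3}d+\epsilon$.*

*Without the platykurtic assumption, the same holds with $Cd$ in place of $C\eta^{1/3}d$.*

**Proof** Take $\eta_0=(\delta_0/2)^3$. The map $\boldsymbol a\mapsto\boldsymbol K+\boldsymbol W(\boldsymbol a)$ is concave on $A^T$, and $\ln\det$ is increasing and concave. Thus $\tilde g$ is concave on $A_\delta^T$. By Lemma 1(a), $|\tilde g-g|\le C\delta d$ there. Fact 1 computes $\ln\tilde J(A_\delta^T)$, and Theorem 1 gives (i).

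By Lemma 2 and Theorem 1, the mixture satisfies
$$q(\boldsymbol x)=\frac{\tilde J_{\boldsymbol x}(A_\delta^T)}{\tilde J(A_\delta^T)}\ge e^{-R^*-C\delta d}\,\Phi(\boldsymbol x).$$
The probability of each prefix is proportional to the integral of a log-concave function. In each round, we estimate this integral for every one-symbol extension of the current prefix, within a factor $e^{\pm\epsilon/(4T)}$. We then normalize, and round with relative error $e^{\pm\epsilon/(2T)}$.

Take the failure probability in Fact 1 to be $|\mathcal X|^{-T-1}/3$. A union bound shows that, with probability at least $2/3$, the seed works for all prefixes. The additional regret is then at most $\epsilon$ on every sequence. This proves (ii).

For a general family, use the constant $\tilde g=g(0)$. It is within $Cd$ of $g$ by Lemma 1(a). ■

By Theorem 1, the error $C\eta^{1/3}d$ is also $O(\eta^{1/3})R^*$.

### 3.5. Hardness under Positive Kurtosis

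We now show that the error $Cd$ in Theorem 2 has the best possible order when the fourth cumulant is positive at the baseline.

Suppose that $\kappa_0(u,v)>0$. We may take $u$ and $v$ rational. Let $\Gamma$ be $vv^{\mathrm T}$ plus a small positive rational multiple of $I$, and put
$$f(z)=\tfrac12\operatorname{tr}\big(\Gamma\,[W(zu)+W(-zu)]\big).$$
Then $f$ is even and $f''(0)>0$. After shrinking $u$, we have $\pm u\in A$, and $f$ is strictly convex on $[-1,1]$. Thus
$$f(z)\le f(0)+\beta|z|\quad(|z|\le1),\qquad\beta=f(1)-f(0)>0. \tag{6}$$

Choose a rational boundary point $r$ of $A\cap(-A)$. Replacing $r$ by $-r$ if necessary, there is a rational $\ell$ with $\ell\cdot r=1$ and $\ell\cdot a\le1$ on $A$.

Take a multigraph as in Fact 2, with edge set $E$, and large integers $M$ and $n$. For $y\in\mathbb R^N$, put $z_{ij}=(y_i-y_j)/2$. We define a linear map $y\mapsto\boldsymbol Fy\in\mathbb R^{kT}$ by listing its rounds.

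- Each vertex $i$ has $n$ rounds with value $y_ir$ and $n$ rounds with value $-y_ir$.
- Each edge $ij$ has $Mn$ rounds with value $z_{ij}u$ and $Mn$ rounds with value $-z_{ij}u$.

The instance is given by
$$\boldsymbol K^{-1}=\boldsymbol F\boldsymbol F^{\mathrm T}+\boldsymbol G,\qquad\boldsymbol G=\boldsymbol I_T\otimes\Gamma/n. \tag{7}$$
The vertex rounds confine $y$ to approximately $[-1,1]^N$. The edge rounds contribute approximately $M\sum_Ef(z_{ij})$ to the regret.

To read a cut from a parameter sequence $\boldsymbol a$, let $\bar y_i$ be the average of $\pm\ell\cdot a_t$ over the rounds of vertex $i$, with the signs used above. Let $y_i^\circ$ be $\bar y_i$ clipped to $[-1,1]$, and define
$$\Lambda(\boldsymbol a)=\tfrac12\sum_{ij\in E}|y_i^\circ-y_j^\circ|.$$
This is the expected size of the cut $\{i:y_i^\circ>s\}$ when $s$ is uniform on $[-1,1]$. So $\Lambda\le\mathrm{OPT}$, and trying all thresholds finds a cut of size at least $\Lambda(\boldsymbol a)$. Also,
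$$|\Lambda(\boldsymbol a)-\Lambda(\boldsymbol a')|\le CN\|\boldsymbol a-\boldsymbol a'\|_\infty. \tag{8}$$

**Lemma 5** *Put $L_0=\frac N2\ln n+M|E|f(0)$. There is a constant $C_2$ such that, for all sufficiently large $M$ and all $n\ge n_0(M)$, we have $\eta\le C_2/n$, $d\le C_2MN$, and*
$$R^*\ge L_0+M\beta\,\mathrm{OPT}-C_2N\ln M, \tag{9}$$
$$\ln\int_{\Lambda(\hat{\boldsymbol a}(\boldsymbol x))\le m}\Phi(\boldsymbol x)\,d\nu^T\le L_0+M\beta m+C_2N\ln M\qquad(m\ge0). \tag{10}$$

The proof is in Appendix A. It is essential that $C_2$ does not depend on $M$ or $n$.

**Theorem 3** *Suppose that $\kappa_b(u,v)>0$ for some $u,v$. There is $c>0$ such that, for every $\eta_1>0$, the following hold even when the input is restricted to $\eta\le\eta_1$.*

*(i) Computing $R^*$ within $cd+1$ is NP-hard.*

*(ii) For a finite alphabet, and under randomized Gap-ETH, no randomized polynomial-time predictor has regret at most $R^*+cd+1$ on every instance.*

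**Proof** Fix a large $M$ with $C_2\ln M\le M\beta\gamma/8$, and write $\Theta=M\beta\gamma N$. Then fix $n\ge\max(n_0(M),C_2/\eta_1)$. The instance has polynomial size. We will choose $c$ depending on $M$ but not on $n$, and we may assume that $N$ is large.

(i) Eq. (9), together with Eq. (10) at $m=\mathrm{OPT}$, gives
$$|R^*-L_0-M\beta\,\mathrm{OPT}|\le\Theta/8.$$
The two cases of Fact 2 therefore give values of $R^*$ separated by at least $3\Theta/4$, around an efficiently computable threshold. For small $c$ we have $cd+1\le\Theta/4$, which proves the claim.

(ii) Call $\boldsymbol x$ *good* if $\Lambda(\hat{\boldsymbol a}(\boldsymbol x))\ge\mathrm{OPT}-\gamma N/2$. By Eqs. (9) and (10), the other sequences carry at most a fraction $e^{-\Theta/4}\le1/2$ of the integral of $\Phi$.

Suppose that the predictor exists. Run it with a random seed, drawing each outcome from its own prediction. The resulting sequence has density at least $\frac23e^{-R^*-cd-1}\Phi$. It is therefore good with probability at least $\frac13e^{-cd-1}$.

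Repeat this $O(e^{cd})$ times. For each sample, approximate $\hat{\boldsymbol a}(\boldsymbol x)$ by strongly convex minimization over $A^T$, and try all threshold cuts. By Eq. (8), with probability at least $2/3$ we find a cut of size at least $\mathrm{OPT}-\gamma N$. This decides the problem of Fact 2 in time $e^{cC_2MN}\operatorname{poly}(N)$, a contradiction when $cC_2M<\theta$. ■

### 3.6. General Linear Constraints

Smoothness can also be imposed by constraints, such as bounds on increments. Let the competitor range over a nonempty rational polytope $\mathcal A\subset A^T$, given by linear inequalities, with no penalty. Write
$$R^*(\mathcal A)=\ln\int\max_{\boldsymbol a\in\mathcal A}p(\boldsymbol x|\boldsymbol a)\,d\nu^T.$$
In this larger class of games, nonpositive kurtosis is no longer enough.

**Theorem 4** *If the family is Gaussian with fixed covariance, then $R^*(\mathcal A)$ can be computed within $\epsilon$ in randomized time polynomial in the input size and $1/\epsilon$. For every other family and every range $A$, there is $c>0$ such that computing $R^*(\mathcal A)$ within $cR^*(\mathcal A)+1$ is NP-hard.*

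The Gaussian half follows from the known expression of the regret as a Wills functional (Mourtada, 2023). The new part is the converse. Both are proved in Appendix B.

## 4. Examples

### 4.1. Varying Bernoulli Process

For success probability $\vartheta$, Eq. (1) gives
$$\kappa_a(1,1)=\vartheta(1-\vartheta)\{1-6\vartheta(1-\vartheta)\}.$$
This is nonpositive exactly when
$$|a|\le\ln(2+\sqrt3),\qquad\text{that is,}\qquad0.2113\ldots\le\vartheta\le0.7886\ldots .$$
Theorem 2 applies to every range inside this interval. Every other range contains a baseline to which Theorem 3 applies. Binomial processes have the same threshold.

The leverages are small for the usual smoothness penalties. Suppose that $P(\boldsymbol a)\ge\lambda\sum(a_s-a_t)^2$, where the sum runs over the edges of a connected graph on the rounds and $1\le\lambda\le T^2$. Examples are a time series and an image grid.

Each round $t$ lies in a connected set of $j=\lceil\sqrt\lambda\rceil$ rounds. Comparing $a_t$ with the entry of smallest modulus in that set gives
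$$a_t^2\le\frac2j|\boldsymbol a|^2+\frac{2j}{\lambda}P(\boldsymbol a).$$
Since $h_t=\max_{\boldsymbol a\ne0}a_t^2/(|\boldsymbol a|^2+2P(\boldsymbol a))$, we obtain $\eta\le2/\sqrt\lambda$. Thus, on a tractable range and for large $\lambda$, the predictor of Theorem 2 has regret $(1+O(\lambda^{-1/6}))R^*+\epsilon$ on every such graph.

### 4.2. Other Families

The Gaussian family has $\kappa=0$. The Poisson family and the gamma family with fixed shape have positive fourth cumulant everywhere, so Theorem 3(i) applies at every baseline.

For a categorical family, $U$ and $V$ in Eq. (1) are arbitrary centered functions of the symbol.

*Three symbols.* At the uniform distribution, functions of unit variance have the form $\sqrt2\cos(2\pi j/3-\alpha)$. Two such functions, with phases $\alpha$ and $\alpha'$, give
$$\kappa=-\tfrac12-\cos^2(\alpha-\alpha')<0.$$
A neighborhood of the uniform distribution is therefore tractable.

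*Four or more symbols.* Every range contains a baseline at which some pair $B$ of symbols has probability $s<1/2$. Take $U=\mathbf 1_B-s$, and let $V\ne0$ be centered and supported on $B$. Then
$$\kappa=(1-s)(1-2s)\,\mathbb E[V^2]>0.$$
So Theorem 3 applies at some baseline in every range.

## 5. Conclusion

For bounded parameters and arbitrary quadratic penalties, we identified when minimax regret can be approached efficiently up to a vanishing error per degree of freedom. Under the stated complexity assumptions, this is possible at all baselines exactly when the family is platykurtic on the range. In that case no quadratic approximation of the loss is needed. With general linear constraints, only the Gaussian family escapes NP-hardness.

The hardness results concern worst-case instances, and say nothing against fast algorithms for a special matrix such as the tridiagonal one. We did not classify baselines of nonpositive kurtosis in ranges that also contain points of positive kurtosis. Our algorithm needs small leverages and relies on log-concave integration, so it is much slower than a recursive filter. A faster implementation, and an exact counterpart of Theorem 2, remain open.

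## References

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

D. Bakry and M. Émery. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, pages 177–206, 1985.

A. Barron, T. Roos, and K. Watanabe. Bayesian properties of normalized maximum likelihood and its fast computation. arXiv:1401.7116, 2014.

P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati, and W. Kotłowski. Horizon-independent optimal prediction with log-loss in exponential families. In *COLT*, 2013.

P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.

F. Di Gennaro, S. Chakraborty, and N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

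M. Drmota, P. Jacquet, and W. Szpankowski. Sharp minimax regret for general classes with unbounded weights. arXiv:2612.12938, 2026.

M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38(1):1–17, 1991.

C.-G. Esseen. On mean central limit theorems. *Kungliga Tekniska Högskolans Handlingar*, 121, 1958.

D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: The importance of being improper. In *COLT*, 2018.

P. Grünwald. *The Minimum Description Length Principle*. MIT Press, 2007.

T. S. Jaakkola and M. I. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 10(1):25–37, 2000.

S. M. Kakade, M. W. Seeger, and D. P. Foster. Worst-case bounds for Gaussian process models. In *Advances in Neural Information Processing Systems 18*, 2006.

M. J. Kasprzak, R. Giordano, and T. Broderick. How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992, 2022.

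K. Konagayoshi and K. Watanabe. Minimax online prediction of varying Bernoulli process under variational approximation. In *ACML*, 2019.

W. M. Koolen, A. Malek, P. L. Bartlett, and Y. Abbasi-Yadkori. Minimax time series prediction. In *Advances in Neural Information Processing Systems 28*, 2015.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *FOCS*, 2006.

P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

K. Miyaguchi and K. Yamanishi. Adaptive minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope complexity. In *AISTATS*, 2019.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3):425–440, 1991.

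J. Qian, A. Rakhlin, and N. Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

J. Rissanen. Fisher information and stochastic complexity. *IEEE Transactions on Information Theory*, 42(1):40–47, 1996.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):175–186, 1987.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

J. Takeuchi and A. R. Barron. Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929, 2024.

Q. Xie and A. R. Barron. Asymptotic minimax regret for data compression, gambling, and prediction. *IEEE Transactions on Information Theory*, 46(2):431–445, 2000.

## Appendix A. Upper and Lower Bounds for the Hard Instance

We prove Lemma 5. Set $\delta=M^{-2}$, with $M\ge2$ large enough that $\delta\le\delta_0$. We take $n$ sufficiently large in terms of $M$. All constants below are independent of $M$, $n$ and the graph.

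### A.1. Leverages and Determinant

We have $2nN\le T\le CMnN$. The eigenvalues of $\boldsymbol F^{\mathrm T}\boldsymbol F$ lie in $[cn,CMn]$: the vertex rounds give the lower bound, and the bounded degree gives the upper bound.

Put $\boldsymbol B=(\boldsymbol I+\boldsymbol G)^{-1}$. Woodbury's identity gives
$$(\boldsymbol I+\boldsymbol K)^{-1}=\boldsymbol I-(\boldsymbol I+\boldsymbol K^{-1})^{-1}=(\boldsymbol I-\boldsymbol B)+\boldsymbol B\boldsymbol F(\boldsymbol I+\boldsymbol F^{\mathrm T}\boldsymbol B\boldsymbol F)^{-1}\boldsymbol F^{\mathrm T}\boldsymbol B .$$
Here $c\boldsymbol G\preceq\boldsymbol I-\boldsymbol B\preceq\boldsymbol G$. The inner inverse has norm $O(1/n)$, and the rows of $\boldsymbol B\boldsymbol F$ have bounded norm. Hence
$$\eta\le C/n,\qquad d\le CMN,\qquad\boldsymbol G\preceq C(\boldsymbol I+\boldsymbol K)^{-1}.$$
For large $n$ we have $\eta\le\delta^3$, so Lemmas 1–4 and Theorem 1 apply. Their errors are $O(\delta d)=O(N)$.

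Let $g_0=g-\frac12\ln\det\boldsymbol K$. By Eq. (7), for measurable $Z\subset A_\delta^T$,
$$J(Z)=\mathbb E[e^{g_0(\boldsymbol a)};\boldsymbol a\in Z],\qquad\boldsymbol a=\boldsymbol Fy+\boldsymbol\xi,$$
where $y\sim\mathcal N(0,\boldsymbol I_N)$ and $\boldsymbol\xi\sim\mathcal N(0,\boldsymbol G)$ are independent. The matrix determinant lemma gives
$$2g_0=\ln\det(\boldsymbol I+\boldsymbol G\boldsymbol W)+\ln\det\big(\boldsymbol I_N+\boldsymbol F^{\mathrm T}(\boldsymbol W^{-1}+\boldsymbol G)^{-1}\boldsymbol F\big).$$
The first term is $\frac1n\sum_t\operatorname{tr}(\Gamma W(a_t))+O(T/n^2)$. The second is $N\ln n+O(N\ln M)$, because $(\boldsymbol W^{-1}+\boldsymbol G)^{-1}$ has eigenvalues in $[c,C]$. Thus, uniformly on $A_\delta^T$,
$$g_0(\boldsymbol a)=\frac N2\ln n+\frac1{2n}\sum_t\operatorname{tr}(\Gamma W(a_t))+O(N\ln M). \tag{11}$$

If $y'\in[-1,1]^N$, then $\boldsymbol Fy'\in A^T$. Since $W$ is Lipschitz, Eq. (11) implies
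$$g_0(\boldsymbol a)=\frac N2\ln n+M\sum_{ij\in E}f\Big(\frac{y_i'-y_j'}2\Big)+O\Big(N\ln M+\frac1n\sum_t|a_t-(\boldsymbol Fy')_t|\Big). \tag{12}$$

### A.2. Lower Bound

Let $s\in\{-1,1\}^N$ describe a maximum cut. Consider the event that $\boldsymbol\xi\in Q$ and $s_iy_i\in[1-2/M,1-1/M]$ for all $i$. By Lemma 1(c), it has probability at least $(c/M)^Ne^{-O(N)}$.

On this event $\boldsymbol a\in A^T$, because $\delta\le1/M$. Also $|a_t-(\boldsymbol Fs)_t|\le C/M$ for all $t$. Eq. (12) with $y'=s$ gives
$$g_0(\boldsymbol a)\ge L_0+M\beta\,\mathrm{OPT}-CN\ln M.$$
Theorem 1 now yields Eq. (9).

### A.3. Upper Bound

Let
$$Z=\{\boldsymbol a\in A_\delta^T:\Lambda(\boldsymbol a)\le m+C\delta N\}.$$
If $\Lambda(\hat{\boldsymbol a}(\boldsymbol x))\le m$, then $\hat{\boldsymbol a}(\boldsymbol x)+Q\subset Z$ by Eq. (8). By Lemma 2, the integral in Eq. (10) is at most $e^{O(N)}J(Z)$. We split $J(Z)$ according to the size of the noise.

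*Large noise.* If $\sum_t|\xi_t|>\delta T$, then $|\boldsymbol\xi|^2>\delta^2T$. By the Chernoff bound for a chi-square variable, this has probability at most $2^{kT/2}e^{-cn\delta^2T}\le e^{-T}$ for large $n$. By Eq. (11),
$$g_0\le\frac N2\ln n+CMN\le T$$
on $Z$ for large $n$. So this event contributes at most $1$ to $J(Z)$.

*Small noise.* Suppose that $\sum_t|\xi_t|\le\delta T$ and $\boldsymbol a\in Z$. Let $\sigma_i$ be $1/n$ times the sum of $|\xi_t|$ over the rounds of vertex $i$. Then $|\bar y_i-y_i|\le C\sigma_i$.

Averaging the inequality $\ell\cdot a_t\le1+\delta$ over each half of these rounds gives $|y_i|\le1+\delta+C\sigma_i$. Consequently,
$$\|y-y^\circ\|_1\le\delta N+C\sum_i\sigma_i\le C\delta MN.$$
Each coordinate of $y$ enters at most $CMn$ rounds, so
$$\frac1n\sum_t|a_t-(\boldsymbol Fy^\circ)_t|\le C\delta M^2N=CN.$$
Eq. (12) with $y'=y^\circ$, followed by Eq. (6), gives
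$$g_0(\boldsymbol a)\le L_0+M\beta\Lambda(\boldsymbol a)+CN\ln M\le L_0+M\beta m+O(N\ln M).$$
Adding the two contributions proves Eq. (10). ■

## Appendix B. Proof of Theorem 4

### B.1. Gaussian Family

After whitening, the maximum likelihood is
$$(2\pi)^{-kT/2}\exp\{-\tfrac12\operatorname{dist}(\boldsymbol x,\mathcal A')^2\},$$
where $\mathcal A'$ is an affine image of $\mathcal A$. This function is log-concave and can be evaluated by convex quadratic programming. Its integral is at least $1$. The part outside a cube of side polynomial in $T$ and $\ln(1/\epsilon)$ is at most $\epsilon/4$. Fact 1 therefore applies.

### B.2. Other Families

If $W$ were constant on $A$, then $\psi$ would be quadratic on an open set and the family would be Gaussian. So there is a rational $v$ for which
$$\sigma(a)=\sqrt{2\,v^{\mathrm T}W(a)v/\pi}$$
is not constant on $A$. Move the origin to a rational interior point where $\partial_u\sigma>0$ for some rational $u$. Redefine
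$$f(z)=(1+z)\sigma(zu)+(1-z)\sigma(-zu).$$
Its second derivative on $[-1,1]$ is $4\partial_u\sigma(0)+O(|u|^2)$. After shrinking $u$, the even function $f$ is strictly convex and $\pm2u\in A$. Thus Eq. (6) holds for this $f$.

Given a multigraph as in Fact 2, let $y$ range over $[-1,1]^N$. Vertex $i$ has one round with parameter $y_iu$. For each edge $ij$ and each of the two choices $z=\pm z_{ij}$, create $M$ blocks of $n$ rounds. All rounds of a block share the parameter
$$zu+sv,\qquad|s|\le(1+z)/n,$$
with a separate variable $s$ for each block. The variables $y$ and $s$ are linear functions of the parameters. For large $n$, these conditions therefore define a rational polytope $\mathcal A\subset A^T$.

*One block.* Fix $z$, and let $\pi_s$ be the likelihood of the block. It is log-concave in $s$, hence unimodal. On an interval $[s_0,s_1]$ we therefore have
$$2\max_s\pi_s=\pi_{s_0}+\pi_{s_1}+\int_{s_0}^{s_1}|\partial_s\pi_s|\,ds .$$
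The integral of $|\partial_s\pi_s|$ over the outcomes is the mean absolute value of a centered sum of $n$ independent copies of $v\cdot X$.

For a standardized i.i.d. sum, the Wasserstein-1 distance to the normal law is at most a constant times the standardized third absolute moment, divided by $\sqrt n$ (Esseen, 1958). The mean absolute value is thus $\sqrt n\,\sigma(zu+sv)+O(1)$, uniformly. Hence the integral $S(z)$ of $\max_s\pi_s$ satisfies
$$S(z)=1+\frac{(1+z)\sigma(zu)}{\sqrt n}+O(1/n),\qquad\ln S(z)+\ln S(-z)=\frac{f(z)}{\sqrt n}+O(1/n). \tag{13}$$

*Lower bound.* Restrict $y$ to a maximum cut. The integral then factors over the blocks, and Eq. (13) gives
$$R^*(\mathcal A)\ge\frac M{\sqrt n}\big(|E|f(0)+\beta\,\mathrm{OPT}\big)-CMN/n.$$

*Upper bound.* Since $e^{a\cdot x}$ is convex in $a$, the density $p(x|a)$ is bounded on $A$ by a constant times the sum of the densities at the vertices of $A$. Thus the block likelihood and its gradient have integrable envelopes over $A$.

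Partition $[-1,1]^N$ into cubes of side $\zeta$. Let $y$ vary over one cube instead of fixing it at the center. By the gradient envelope, this increases each $S(z)$ by at most $C_n\zeta$, where $C_n$ does not depend on $M$ or the graph. Choose $\zeta$ so that $C_n\zeta\le1/n$.

Bound the maximum over $\mathcal A$ by the sum of the maxima over the cubes. Within a cube, maximize each block separately. Each vertex round contributes a factor at most $C$. At every center, Eq. (6) and threshold rounding give $\sum_Ef(z_{ij})\le|E|f(0)+\beta\,\mathrm{OPT}$. Together with the lower bound, this yields
$$\Big|R^*(\mathcal A)-\frac M{\sqrt n}\big(|E|f(0)+\beta\,\mathrm{OPT}\big)\Big|\le CMN/n+N\ln(C/\zeta).$$

Choose first $n$ and then $M$ as large constants, so that the right side is at most $\beta\gamma MN/(8\sqrt n)$. Then $R^*(\mathcal A)\le CMN/\sqrt n$. For small $c$ and large $N$, an error $cR^*(\mathcal A)+1$ is at most $\beta\gamma MN/(4\sqrt n)$. Such an approximation distinguishes the two cases of Fact 2. ■
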